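# Coded Perturbations: The Optimal Rate of High-Dimensional Zeroth-Order Gradient Estimation, and Its Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-adaptive zeroth-order (ZO) methods choose which training examples to evaluate along a random direction. Their usual benchmark is the oracle that samples by gradient norm. We determine the benchmark for all algorithms. Fix $N$ examples whose gradients have Gram matrix $K$, nonzero mean, and unknown orientation in $\mathbb R^d$. When $1\ll Q\ll d$, the best adaptive use of $Q$ exact directional derivatives lowers the squared error in the mean gradient by $(1+o(1))\,c(K)Q/d$. Here $c(K)$ is the value of a rank-constrained matrix problem. The same law governs the minimization of isotropic quadratics from function values.

The rate is attained without knowing $K$ by *coded perturbations*, which give different examples different mixtures of the same random directions. The method needs extra memory independent of $d$, but it is not computationally efficient. On constructed instances it beats every example-sampling method by a factor $\Omega(N)$, the largest possible order. Finally, using $\mathrm{MIP}^*=\mathrm{RE}$, we prove that no algorithm approximates $c(K)$ within a constant factor, or within any computable factor $N^{o(1)}$.

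## 1 Introduction

ZO methods fine-tune large models with forward passes alone, at about the memory cost of inference (Malladi et al., 2023). Each query returns one number about one example, so the allocation of queries matters. The setting is also lopsided: there may be a thousand examples and billions of parameters, and the query budget lies between the two.

Wan et al. (2026) exploit this imbalance by adapting in the small space of examples. Their method, SAZO, learns per-example gradient norms from directional differences and samples in proportion to them. It asymptotically matches the leading convergence term of the minimum-variance sampling oracle. That oracle, however, optimizes only the sampling probabilities of one fixed estimator. This leaves two questions.

> **A.** *For given training examples, what is the largest progress per query that any algorithm can make?*
>
> **B.** *Can that rate be reached by choosing examples well, and is there a formula for it?*

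We study these questions for fixed $N$ and large $d$, with exact queries and no prior knowledge of how the gradients are oriented in parameter space.

There are two obstacles. **First, gradient norms do not determine the rate.** Combinations of examples can cancel what is irrelevant to the mean, so the whole Gram matrix matters. It can be learned with a number of queries independent of $d$. **Second, cancellation need not occur one direction at a time.** If examples are probed along different but linearly dependent directions, their irrelevant parts can cancel jointly even when no small set of examples is useful. Scalar example weights must therefore be replaced by matrices, whose ranks count the queries.

Matrix weights are enough to be optimal. They are also expressive enough to encode strategies for entangled two-player games, although the optimizer is entirely classical. This is why the optimal rate has no computable formula.

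Our main contributions are:

- We identify the optimal rate of gradient estimation for $1\ll Q\ll d$, with its leading constant, against all adaptive randomized algorithms. One algorithm attains it for every $K$ with nonzero mean gradient (Theorem 1). Iterating it on smooth nonconvex sums replaces SAZO's oracle quantity by one that is never larger (Theorem 2).
- We construct examples whose mean gradient is recovered exactly with $4d$ coded queries. Methods that share orthonormal directions need about $Nd/4$ queries just to halve the squared error. A gap of order $\sqrt{N/\log N}$ persists when all nonzero eigenvalues of $K$ are equal (Theorem 3).
- We prove that the optimal rate cannot be approximated within any computable factor $N^{o(1)}$, whatever the running time (Theorem 4).

## 2 Related work

**Sample-adaptive optimization.** Importance sampling and its online versions reduce the variance of stochastic gradients (Katharopoulos and Fleuret, 2018; El Hanchi and Stephens, 2020). Wan et al. (2026) bring this approach to ZO queries, and theirs is the closest work. Weighted subsets appear in gradient matching (Killamsetty et al., 2021) and in multilevel linear estimation (Schaden and Ullmann, 2020). In our terms these are scalar designs. Lower bounds for ZO optimization (Duchi et al., 2015; Kerger, 2026; Zhang et al., 2026) concern worst cases over function classes. Ours holds separately for each Gram matrix.

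**Distributed linear estimation and coding.** At a fixed matrix size, our design problem is a distributed linear compression problem of the kind studied by Gastpar et al. (2006). Luo et al. (2005) proved NP-hardness for a general problem of this kind. The principle that adaptivity does not help for Gaussian linear problems is classical (Traub et al., 1988), and our lower bound uses it. Gains from matrix coefficients are familiar from interference alignment (Cadambe and Jafar, 2008) and storage repair (Guruswami and Wootters, 2017). We know of no earlier ZO separation of this type, or uncomputability result for this problem.

**Undecidability.** We use $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020) and parallel repetition (Dinur et al., 2015). The resulting hardness of quantum Label Cover is known (see Mousavi and Spirig, 2025). Our reduction adapts the classical passage from Label Cover to sparse solutions of linear systems (Arora et al., 1997). Its new step turns arbitrary low-rank real matrices into an entangled strategy.

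## 3 Coded zeroth-order optimization

Let $F=N^{-1}\sum_i f_i$ on $\mathbb R^d$. At the current point, write
$$
g_i=\nabla f_i(x),\qquad \bar g=\frac1N\sum_i g_i,\qquad K_{ij}=\langle g_i,g_j\rangle .
$$
A *query* chooses $i$ and $z\in\mathbb R^d$ and returns $\langle z,g_i\rangle$ exactly. The *gain* of an estimate $\hat g$ is
$$
\|\bar g\|^2-\mathbb E\|\hat g-\bar g\|^2 .
$$
For the quadratics $f_i(x)=\frac12\|x\|^2+\langle g_i,x\rangle$, one query is equivalent to one function value, and the gain equals $2\,\mathbb E[F(0)-F(-\hat g)]$. Every statement about gain is therefore also a statement about minimizing these functions. The letter $C$ denotes a sufficiently large universal constant.

### 3.1 Coded updates

A *design* is a tuple $M=(M_1,\dots,M_N)$ of real $\ell\times\ell$ matrices, for any $\ell$. Its *cost* is $\sum_i\operatorname{rank}M_i$. Given a matrix $Z\in\mathbb R^{d\times\ell}$ of independent standard Gaussians, define
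$$
\hat g_M=\sum_i ZM_iZ^\top g_i. \tag{1}
$$
A rank-one term $uv^\top$ of $M_i$ contributes $\langle Zv,g_i\rangle Zu$. Thus the number of queries needed for (1) is the cost. For $\ell=1$, this is a weighted minibatch sharing one direction.

The mean, energy and score of a design are
$$
m=\sum_i\operatorname{tr}(M_i)g_i,\qquad
\mathcal E=\sum_{i,j}K_{ij}\operatorname{tr}(M_i^\top M_j),\qquad
J_K(M)=2\langle m,\bar g\rangle-\mathcal E .
$$
The score depends on the gradients only through $K$. The best rescaling of $M$ has score $\langle m,\bar g\rangle^2/\mathcal E$, read as zero if $\mathcal E=0$. After this rescaling, $J_K=\mathcal E=\langle m,\bar g\rangle$, and we call the design *normalized*. Define
$$
\phi_q(K)=\sup_{\operatorname{cost}(M)\le q}J_K(M),\qquad
c(K)=\sup_{q\ge1}\frac{\phi_q(K)}q. \tag{2}
$$
For comparison with second moments, put
$$
V_q(K)=\frac{q\|\bar g\|^4}{\phi_q(K)},\qquad V(K)=\frac{\|\bar g\|^4}{c(K)},
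$$
with both equal to zero if $\bar g=0$. Appendix A.1 shows that $V_q\to V$ and
$$
\|\bar g\|^2\le V\le V_q\le V_1\le\Big(\frac1N\sum_i\|g_i\|\Big)^2. \tag{3}
$$
The last expression, multiplied by $d+2$, is the second moment of SAZO's oracle.

### 3.2 Estimating the design from directional queries

Querying every example along one Gaussian direction produces a draw from $\mathcal N(0,K)$. A sample covariance therefore estimates $K$, with an accuracy that does not depend on $d$.

> **Algorithm 1: Coded zeroth-order descent**
>
> **Input:** $x_1$, smoothness $L$, accuracy $\delta\in(0,1)$, cost $q\ge N$. Set $n=\lceil CN^2/\delta^2\rceil$.
>
> For $t=1,\dots,T$:
>
> 1. Query all examples at $x_t$ along $n$ fresh Gaussian directions, obtaining $s_1,\dots,s_n\in\mathbb R^N$.
> 2. Set $\hat K=n^{-1}\sum_j s_js_j^\top$.
> 3. Choose a design $M$ of cost at most $q$, normalized for $\hat K$, with $J_{\hat K}(M)\ge(1-\delta/2)\phi_q(\hat K)$.
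> 4. Compute $\hat g_t=\hat g_M/(d+q+1)$ with a fresh $Z$.
> 5. Set $x_{t+1}=x_t-\hat g_t/L$.

**Query and storage cost.** A round uses at most $Nn+q$ queries. Restricting the matrices to the span of their rows and columns gives $\ell\le2q$. The columns of $Z$ can be regenerated from seeds, as in MeZO, so the update needs $O(N^2+q^2)$ extra scalars. Step 3 is a finite semialgebraic problem whose size is independent of $d$. We do not claim that it can be solved efficiently.

### 3.3 Optimality and convergence analysis

Let $\mathcal I_d(K)$ be the set of tuples $(g_1,\dots,g_N)$ in $\mathbb R^d$ whose Gram matrix lies between $(1-d^{-1/4})K$ and $(1+d^{-1/4})K$ in the semidefinite order. Let $G_d(Q,K)$ be the supremum of the gains that adaptive randomized $Q$-query algorithms can guarantee on $\mathcal I_d(K)$. These algorithms may know $K$ and process the answers in any way. In statements about $K$, the symbol $\|\bar g\|^2$ means $\mathbf1^\top K\mathbf1/N^2$.

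**Theorem 1 (Optimal rate).** *Fix $K\succeq0$ with $\|\bar g\|>0$.*

*(a) For every $Q\ge1$ and $d\ge CN^2$,*
$$
G_d(Q,K)\le\frac{\phi_Q(K)}d+C\|\bar g\|^2e^{-\sqrt d/C}.
$$

*(b) If $Q\to\infty$ and $Q/d\to0$, then*
$$
G_d(Q,K)=(1+o(1))\,c(K)\frac Qd .
$$
*One round of Algorithm 1 attains this rate without knowing $K$.*

The guarantee for one round extends to general smooth objectives.

**Assumption 1.** Each $f_i$ is differentiable, with exact directional derivatives available. The average $F$ is $L$-smooth and $\Delta_F=F(x_1)-\inf F<\infty$.

**Theorem 2 (Convergence).** *Under Assumption 1, run Algorithm 1 with $q\ge Nn/\delta$, and let $Q=T(Nn+q)$. Write $K_t$ for the Gram matrix at $x_t$. Then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2
\le\sqrt{\frac{1+\delta}{1-\delta}\cdot\frac{2L\Delta_F\mathcal V_T}{Q}},
\qquad
\mathcal V_T=\frac{d+q+1}T\sum_{t=1}^T\mathbb E V_q(K_t).
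$$

For small $\delta$ and $q\ll d$, this is the leading term of Wan et al. (2026, Theorem 2), with $V_q$ in place of the squared mean gradient norm. No control on the drift of $K_t$ is needed.

To compare with all ways of choosing examples, let $P_S$ project onto $\operatorname{span}\{g_i:i\in S\}$, and define
$$
c_{\rm sh}(K)=\max_{S\ne\varnothing}\frac{\|P_S\bar g\|^2}{|S|},\qquad
V_{\rm sh}(K)=\frac{\|\bar g\|^4}{c_{\rm sh}(K)} .
$$

**Table 1.** Quantities governing the leading term at a common point, with the dimension factor omitted. Each row is at most the preceding one.

| Use of queries | Quantity |
|---|---|
| Uniform sampling | $N^{-1}\sum_i\lVert g_i\rVert^2$ |
| Norm-proportional sampling (SAZO's oracle) | $(N^{-1}\sum_i\lVert g_i\rVert)^2$ |
| Best-aligned single example | $V_1(K)$ |
| Best weighted subset sharing a direction | $V_{\rm sh}(K)$ |
| Coded perturbations (optimal) | $V(K)$ |

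The last three rows are close when the gradients are far from linearly dependent.

**Proposition 1.** *Suppose all $g_i\ne0$, and let $\lambda$ be the smallest eigenvalue of the Gram matrix of the vectors $g_i/\|g_i\|$. Then $V\ge\lambda V_1$.*

## 4 Separations and uncomputability

### 4.1 Comparison with every sampling method

A *sampling method* draws at most $Q$ independent standard Gaussian directions. It may adaptively query any example along any direction drawn so far, and its output is unrestricted. This class contains MeZO, SAZO, weighted minibatches, and any rule that selects examples from earlier directional answers. An *orthonormal method* instead takes all its directions from one orthonormal set, which it may build adaptively.

**Theorem 3 (Separation).**

*(a) Fix $K$ with $\|\bar g\|>0$, and let $d\to\infty$. The worst-case gain on $\mathcal I_d(K)$ is at most $(1+o(1))c_{\rm sh}(K)Q/d$ for sampling methods with $Q=o(d)$, and for orthonormal methods with any $Q$. Moreover, $V_{\rm sh}\le NV$.*

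*(b) For every odd $\ell$ and $N=4\ell$, there is a $K$ with equal diagonal entries such that*
$$
\|\bar g\|=1,\qquad V\le4,\qquad V_{\rm sh}\ge N/2 .
$$
*If $\ell$ divides $d$, then $4d$ queries recover $\bar g$ exactly on $\mathcal I_d(K)$. Orthonormal methods need $(1/4-o(1))Nd$ queries to guarantee gain $1/2$.*

*(c) For infinitely many $N$, there is an orthogonal projection matrix $K$ with*
$$
V_{\rm sh}\ge\frac1{3200},\qquad V\le C\sqrt{\frac{\log N}N}.
$$

**The improvement does not rely on bias.** In both constructions, every $M_i$ has rank one and the same trace. A multiple of (1) is therefore unbiased for $\bar g$, whatever the gradients are. Part (b) uses very large per-example gradients, while in part (c) all gradient norms are at most one.

### 4.2 The optimal rate has no formula

Besides $c(K)$, consider the cost of removing a fixed fraction of the error:
$$
\rho(K)=\limsup_{d\to\infty}\frac1d\min\big\{Q:G_d(Q,K)\ge\|\bar g\|^2/5\big\}.
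$$

**Theorem 4 (Uncomputability).** *Let $\alpha:\mathbb N\to\mathbb N$ be computable, with $\alpha(N)=N^{o(1)}$. No algorithm, given a rational $N\times N$ matrix $K\succeq0$ with $\|\bar g\|>0$, always returns a number within a factor $\alpha(N)$ of $c(K)$. The same holds for $V(K)$ and for $\rho(K)$.*

**The optimum is approached with no computable guarantee on the speed.** For each $q$, the number $\phi_q(K)$ is computable by quantifier elimination over the reals. Theorem 4 therefore implies that every computable budget $q(K)$ has instances with $V_{q(K)}(K)>\alpha(N)V(K)$. By Theorem 1(a), no algorithm does better at that budget as $d\to\infty$. SAZO approaches its oracle with an explicit lower-order correction. No computable correction of that kind exists for the optimum over all algorithms.

## 5 Conclusion

For a fixed set of examples in high dimension, with unknown gradient orientation, the value of an exact directional query is determined by the matrix problem (2). Coded perturbations attain it, and they can be better than every choice of examples by a factor of order $N$. The value itself cannot be computed, even approximately. Two questions remain open: whether approximation within $N^{\epsilon}$ is impossible for some fixed $\epsilon>0$, and how much coding gains on Gram matrices that arise in practice.

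## AI use statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## References

- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- V. Cadambe, S. Jafar. Interference alignment and degrees of freedom of the K-user interference channel. *IEEE Trans. Inf. Theory*, 2008.
- Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
- I. Dinur, D. Steurer, T. Vidick. A parallel repetition theorem for entangled projection games. *Computational Complexity*, 2015.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.
- A. El Hanchi, D. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.
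- M. Gastpar, P. L. Dragotti, M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Trans. Inf. Theory*, 2006.
- V. Guruswami, M. Wootters. Repairing Reed–Solomon codes. *IEEE Trans. Inf. Theory*, 2017.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.
- A. Katharopoulos, F. Fleuret. Not all samples are created equal. *ICML*, 2018.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- K. Killamsetty et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.
- Z.-Q. Luo, G. Giannakis, S. Zhang. Optimal linear decentralized estimation in a bandwidth constrained sensor network. *ISIT*, 2005.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- H. Mousavi, T. Spirig. A quantum unique games conjecture. *ITCS*, 2025.
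- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H. Wan, Y. Li, W. Lin, C. Fang. Sample-adaptive zeroth-order post-training. arXiv:2610.12566, 2026.
- H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## Appendix A. Proofs of the main results

### A.1 Gaussian identities and the design problem

For a design $M$, set $T_{ab}=\sum_i(M_i)_{ab}g_i$. Then $\mathcal E=\sum_{a,b}\|T_{ab}\|^2$ and $m=\sum_aT_{aa}$.

**Lemma 1.** *For a design of size $\ell$ and cost at most $q$, with $p=\min(q,\ell)$,*
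$$
\|m\|^2\le p\,\mathcal E,\qquad \mathbb E\hat g_M=m,\qquad
\mathbb E\|\hat g_M\|^2\le(d+p+1)\mathcal E .
$$

*Proof.* Conjugating all the $M_i$ by one orthogonal matrix changes neither $m$ nor $\mathcal E$. We may thus assume that their column spaces lie in the first $p$ coordinates. Then $m=\sum_{a\le p}T_{aa}$, and Cauchy–Schwarz gives the first claim.

The second follows from $\mathbb E\,ZM_iZ^\top=\operatorname{tr}(M_i)I$. The three pairings in the Gaussian fourth moment give
$$
\mathbb E\|\hat g_M\|^2=d\,\mathcal E+\|m\|^2+\sum_{a,b}\langle T_{ab},T_{ba}\rangle ,
$$
and the last sum is at most $\mathcal E$. ∎

Lemma 1 implies $\phi_q\le q\|\bar g\|^2$. Scores and costs add under direct sums, so $\phi_q$ is superadditive. Hence $\phi_q\ge q\phi_1$, and Fekete's lemma gives $\phi_q/q\to c$.

The scalar design $M_i=1/N$ gives $\phi_N\ge\|\bar g\|^2$. Consequently,
$$
q\|\bar g\|^2\le2N\phi_q\qquad(q\ge N). \tag{4}
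$$
Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$, we have $\phi_1=\max_{g_i\ne0}\langle g_i,\bar g\rangle^2/\|g_i\|^2$. Therefore
$$
\|\bar g\|^2=\frac1N\sum_i\langle g_i,\bar g\rangle\le\frac{\sqrt{\phi_1}}N\sum_i\|g_i\|.
$$
These facts prove (3).

For Proposition 1, note that $\mathcal E\ge\lambda\sum_i\|g_i\|^2\|M_i\|_F^2$. If $\lambda>0$, then
$$
|\langle m,\bar g\rangle|\le\sqrt{\phi_1}\sum_i\|g_i\|\sqrt{\operatorname{rank}M_i}\,\|M_i\|_F
\le\sqrt{\phi_1q\,\mathcal E/\lambda}.
$$
Thus $\phi_q\le q\phi_1/\lambda$, as required.

### A.2 Learning the design

Choose $a_1,\dots,a_N\in\mathbb R^r$ with Gram matrix $K$, where $r=\operatorname{rank}K$, and let $b$ be their mean.

**Lemma 2.** *The design chosen in Algorithm 1 satisfies $\mathbb EJ_K(M)\ge(1-\delta)\phi_q(K)$.*

*Proof.* Write $\phi=\phi_q(K)$. Consider any matrix $\hat K_{ij}=a_i^\top Ua_j$ with $U\succ0$, and put $e=4\sqrt N\|U-I\|$. Unmarked quantities below refer to $K$.

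For a design of cost at most $q$, Lemma 1 and (4) give $\|m\|\|\bar g\|\le\sqrt{2N\phi\,\mathcal E}$. Hence
$$
|J_{\hat K}(M)-J_K(M)|\le\|U-I\|\big(2\sqrt{2N\phi\,\mathcal E}+\mathcal E\big). \tag{5}
$$
Designs normalized for $K$ have $\mathcal E\le\phi$. Taking a supremum over them yields
$$
\phi_q(\hat K)\ge(1-e)\phi. \tag{6}
$$

Now let $M$ be normalized for $\hat K$. Using $\langle m,\bar g\rangle\le\sqrt{\phi\,\mathcal E}$,
$$
\lambda_{\min}(U)\,\mathcal E\le\mathcal E_{\hat K}=\langle m,\bar g\rangle_{\hat K}\le(1+e)\sqrt{\phi\,\mathcal E}.
$$
So $\mathcal E\le\theta^2\phi$, where $\theta=(1+e)/\lambda_{\min}(U)\ge1$. By (5) and (6), the chosen design satisfies
$$
J_K(M)\ge(1-\delta/2-2e\theta^2)\phi .
$$

In the algorithm, $U$ is the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^r$. For $n\ge CN$, Gaussian singular-value bounds (Chen and Dongarra, 2005; Vershynin, 2018) give
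$$
(\mathbb E\|U-I\|^6)^{1/6}\le C\sqrt{N/n},\qquad \mathbb E\lambda_{\min}(U)^{-4}\le C .
$$
Cauchy–Schwarz now gives $\mathbb E[2e\theta^2]\le\delta/2$, provided the constant in $n$ is large enough. ∎

### A.3 Proving stationarity

Condition on $x_t$. Smoothness and Lemmas 1 and 2 imply
$$
F(x_t)-\mathbb EF(x_{t+1})\ge\frac{\mathbb EJ_{K_t}(M)}{2L(d+q+1)}
\ge\frac{(1-\delta)\phi_q(K_t)}{2L(d+q+1)} .
$$
Summing gives $\sum_t\mathbb E\phi_q(K_t)\le2L(d+q+1)\Delta_F/(1-\delta)$. By definition,
$$
\|\nabla F(x_t)\|^2=\sqrt{V_q(K_t)\,\phi_q(K_t)/q}.
$$
Apply Cauchy–Schwarz over time and randomness, and use $Q\le(1+\delta)Tq$. This proves Theorem 2.

### A.4 The bound for all algorithms

Draw $W\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/d)$ entries, and set $g_i=Wa_i$. A query $(i,z)$ observes $\langle W,z\otimes a_i\rangle$. Let $\mathcal S$ be the span of the queried tensors, and let $\mathcal H$ be the transcript together with the algorithm's random seed.

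Given $\mathcal H$, the component of $W$ in $\mathcal S$ is known, and its component in $\mathcal S^\perp$ is centered Gaussian with covariance $I/d$. This follows by induction on the queries, since each new linear functional is fixed given the past. Define
$$
\tau(\mathcal S)=\sum_{k=1}^d\|P_{\mathcal S}(e_k\otimes b)\|^2
=\operatorname{tr}\big(P_{\mathcal S}(I\otimes bb^\top)\big).
$$
The conditional covariance of $Wb$ has trace $\|b\|^2-\tau(\mathcal S)/d$. Since $\mathbb E\|Wb\|^2=\|b\|^2$, every estimator satisfies
$$
\text{average gain}\le\mathbb E\,\tau(\mathcal S)/d. \tag{7}
$$

For each $k$, write
$$
P_{\mathcal S}(e_k\otimes b)=\sum_i(M_ie_k)\otimes a_i,
$$
where $M_ie_k$ lies in the span of the directions used on example $i$. This defines a design of cost at most $Q$. Because $P_{\mathcal S}$ is an orthogonal projection, both $\mathcal E$ and $\langle m,\bar g\rangle$, computed from $K$, equal $\tau(\mathcal S)$. Therefore $\tau(\mathcal S)\le\phi_Q(K)$.

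It remains to pass from the prior to $\mathcal I_d(K)$. For $d\ge CN^2$, we have $\|W^\top W-I\|\le d^{-1/4}$ except with probability $2e^{-\sqrt d/C}$. On this event the instance lies in $\mathcal I_d(K)$. Replacing any output of norm above $4\|b\|$ by zero can only improve the gain on $\mathcal I_d(K)$. After this replacement, Cauchy–Schwarz shows that conditioning on the event changes the average gain by at most $C\|b\|^2e^{-\sqrt d/C}$. This proves Theorem 1(a).

For part (b), take $\delta=Q^{-1/4}$ and $q=Q-Nn=(1-o(1))Q$. On an instance with Gram matrix $K'$, Lemmas 1 and 2 give gain at least
$$
(1-\delta)\phi_q(K')/(d+q+1).
$$
By (6), $\phi_q(K')\ge(1-4\sqrt Nd^{-1/4})\phi_q(K)$ throughout $\mathcal I_d(K)$. Since $\phi_q(K)/q\to c(K)$, this matches part (a). ∎

## Appendix B. Shared directions and the separation

### B.1 Proof of Theorem 3(a)

Use the prior of Appendix A.4. Let the distinct directions be the columns of $Z$, and let $S_j$ be the set of examples queried along column $j$. Then
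$$
\mathcal S=(Z\otimes I)\mathcal S_0,\qquad
\mathcal S_0=\bigoplus_j e_j\otimes\operatorname{span}\{a_i:i\in S_j\}.
$$
Suppose the eigenvalues of $Z^\top Z$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Write an orthonormal basis of $\mathcal S$ as $(Z\otimes I)y_k$, with $y_k\in\mathcal S_0$. Then $\sum_ky_ky_k^\top\preceq P_{\mathcal S_0}/\lambda_-$, and
$$
\tau(\mathcal S)=\sum_ky_k^\top(Z^\top Z\otimes bb^\top)y_k
\le\frac{\lambda_+}{\lambda_-}\sum_j\|P_{S_j}b\|^2
\le\frac{\lambda_+}{\lambda_-}\,Qc_{\rm sh}.
$$
The ratio is one for orthonormal methods. For $Q=o(d)$ Gaussian directions, drawn in advance, it is $1+o(1)$ with probability $1-o(1)$. On the remaining event, use $\tau\le Q\|b\|^2\le QNc_{\rm sh}$.

Apply (7) and pass to $\mathcal I_d(K)$ as before. Finally, taking $S=[N]$ gives $V_{\rm sh}\le N\|\bar g\|^2\le NV$. ∎

### B.2 Proof of Theorem 3(b)

Write $\ell=2s+1$ and $t_i=2\pi i/N$, and set
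$$
u_i=\big(1,\sqrt2\cos t_i,\sqrt2\sin t_i,\dots,\sqrt2\cos st_i,\sqrt2\sin st_i\big)^\top,
\qquad M_i=u_iu_i^\top/N .
$$
Fourier orthogonality gives $\sum_iM_i=I$. Let $\mathcal W\subset\mathbb R^N$ consist of the evaluations at the $t_i$ of trigonometric polynomials of degree at most $2s$. Define
$$
K=\mathbf1\mathbf1^\top+\sigma^2P_{\mathcal W^\perp}.
$$
This matrix is circulant, and $\langle g_i,\bar g\rangle=\|\bar g\|^2=1$.

For all $a,b$, the vector $((M_i)_{ab}-\delta_{ab}/N)_i$ belongs to $\mathcal W$ and sums to zero. It therefore lies in $\ker K$. Thus $T_{ab}=\delta_{ab}\bar g$ on every instance in $\mathcal I_d(K)$. The design has score $\ell$ and cost $4\ell$, so $V\le4$.

For exact recovery, split the coordinates into blocks of size $\ell$. On each block $B$, the identity for $T_{ab}$ gives
$$
\bar g|_B=\frac1N\sum_iu_i\,\langle u_i,g_i|_B\rangle .
$$
This uses $Nd/\ell=4d$ queries.

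For a set $S$ of examples,
$$
\|P_S\bar g\|^2=\sup_{0\ne w\in\mathbb R^S}
\frac{(\mathbf1^\top w)^2}{(\mathbf1^\top w)^2+\sigma^2\|P_{\mathcal W^\perp}w\|^2}.
$$
A nonzero element of $\mathcal W$ has at most $4s<N/2$ zeros. If $|S|\le N/2$, the displayed quantity therefore tends to zero as $\sigma\to\infty$. Choose $\sigma$ so that it is at most $2/N$ for all such sets. Larger sets satisfy $\|P_S\bar g\|^2/|S|\le2/N$ automatically. Hence $c_{\rm sh}\le2/N$, and part (a) finishes the proof. ∎

### B.3 Proof of Theorem 3(c)

Take $\ell$ large and $N=\lceil C\ell^2\log\ell\rceil$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm1\}^\ell$. The vector $\chi(u)=(1,(u_au_b)_{a<b})$ is isotropic, has entries $\pm1$, and has dimension $O(\ell^2)$. With positive probability, the following three properties hold together.

1. We have $\sum_i\chi(u_i)\chi(u_i)^\top\preceq2NI$. This follows from the matrix Bernstein inequality (Vershynin, 2018).
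2. For every unit vector $v$, at least $N/400$ indices satisfy $\langle v,\chi(u_i)\rangle^2\ge1/2$. Indeed, Bonami's inequality gives $\mathbb E\langle v,\chi\rangle^4\le81$ (O'Donnell, 2014), so Paley–Zygmund gives probability at least $1/324$ for each $v$. These events are unions of two halfspaces and have VC dimension $O(\ell^2)$. Uniform convergence then applies.
3. We have $\|N^{-1}\sum_iu_iu_i^\top\|_F^2\le2\ell$. The diagonal contributes $\ell$, and the remainder has expectation at most one.

Let $\mathcal W=\{(\langle v,\chi(u_i)\rangle)_i:v\}$, which contains $\mathbf1$. Then
$$
K=\mathbf1\mathbf1^\top/N+P_{\mathcal W^\perp}
$$
is an orthogonal projection, and $\langle g_i,\bar g\rangle=\|\bar g\|^2=1/N$.

The design $M_i=u_iu_i^\top/N$ has cost $N$ and $\langle m,\bar g\rangle=\ell/N$. Its entry vectors lie in $\mathcal W$, so property 3 gives $\mathcal E\le2\ell/N$. Thus $V\le2/\ell$.

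Suppose $|S|\le N/800$. Properties 1 and 2 show that every $y\in\mathcal W$ has at least a $1/3200$ fraction of its squared norm outside $S$. Every $w$ supported on $S$ therefore satisfies
$$
w^\top Kw\ge\|P_{\mathcal W^\perp}w\|^2\ge\frac{\|w\|^2}{3200}\ge\frac{(\mathbf1^\top w)^2}{3200|S|}.
$$
It follows that $\|P_S\bar g\|^2/|S|\le3200/N^2$. For larger $S$, this ratio is at most $\|\bar g\|^2/|S|\le800/N^2$. Hence $V_{\rm sh}\ge1/3200$. ∎

## Appendix C. Reduction from the halting problem

### C.1 Projection games

In a two-player game, a referee sends random questions $x,y$ to two players and accepts or rejects their answers $a,b$. An entangled strategy consists of a finite-dimensional unit vector $\psi$ and positive semidefinite operators with $\sum_aE_{xa}=I$ and $\sum_bF_{yb}=I$. It produces $(a,b)$ with probability $\langle\psi,(E_{xa}\otimes F_{yb})\psi\rangle$. The value $\omega^*$ is the supremum of the acceptance probability. In a *projection game*, acceptance means $b=\pi_{xy}(a)$.

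We use two published results.

**Fact 1 (Ji et al., 2020).** *From a Turing machine one can compute a finite game with rational question probabilities and the following properties.*

- *If the machine does not halt, then $\omega^*\le1/2$.*
- *If it halts, there are projective measurements $\{A^x_a\}$ and $\{B^y_b\}$ on a common nonzero finite-dimensional space. For every question pair of positive probability they commute, and $A^x_aB^y_b=0$ whenever $(a,b)$ is rejected.*

The second property is their value-one projective, consistent and commuting strategy, restricted to the support of its state.

**Fact 2 (Dinur et al., 2015).** *For every $\epsilon>0$ there is $\gamma<1$ such that the $j$-fold parallel repetition of any projection game with $\omega^*\le1-\epsilon$ has value at most $\gamma^j$.*

**Lemma 3.** *There is a universal rational $\gamma\in(0,1)$ with the following property. From a machine and an integer $j$, one can compute a projection game in which each player receives a uniformly distributed one of $\nu$ questions. Its numbers of questions and answers are at most $D^j$, where $D$ depends only on the machine.*

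*If the machine does not halt, then $\omega^*\le\gamma^j$. If it halts, there are real projective measurements $\{A_{xa}\}$ and $\{B_{yb}\}$ on some $\mathbb R^\ell$ such that, for every possible question pair,*
$$
B_{yb}=\sum_{a:\pi_{xy}(a)=b}A_{xa}. \tag{8}
$$

*Proof.* Start from Fact 1. If some possible question pair has no accepted answer, the machine does not halt, and we use a fixed projection game of value $1/2$ in the repetition step below.

Otherwise, send $(x,y)$ to the first player, who must return an accepted pair $(a,b)$. Send the second player either $x$ or $y$, with equal probability and labelled by its type. Accept if the corresponding answers agree. In the halting case, the projections $A^x_aB^y_b$ for the first player, and $A^x_a$ or $B^y_b$ for the second, satisfy (8).

Suppose a strategy loses this game with probability $\epsilon$. By dilation, take it to be projective. Let $P^{xy}_a$ be the first player's measurement with only $a$ retained, and let $F^x_a,F^y_b$ be the second player's. Then
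$$
\mathbb E\sum_a\|(P^{xy}_a\otimes I-I\otimes F^x_a)\psi\|^2\le4\epsilon .
$$
To play the original game, the first player privately resamples $y'$ given $x$ and measures $P^{xy'}$. The second measures $F^y$.

By the triangle inequality, the vector families $((P^{xy'}_a\otimes F^y_b)\psi)_{a,b}$ and $((P^{xy}_a\otimes F^y_b)\psi)_{a,b}$ are within $4\sqrt\epsilon$ in root mean square. The second family has average squared mass at most $2\epsilon$ on rejected answers. The new strategy therefore loses with probability at most $(4+\sqrt2)^2\epsilon\le30\epsilon$. In the non-halting case, this forces $\epsilon\ge1/60$.

Repeat the game $j$ times and apply Fact 2. Tensor products preserve (8), as does viewing a complex space as a real space of twice the dimension.

Finally, let $\nu$ be a common denominator of the question probabilities. Split each question of probability $p$ into $p\nu$ copies, and send each player an independently chosen copy. Both marginals become uniform. The value is unchanged, because measurements can be averaged over copies. ∎

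### C.2 From a game to a Gram matrix

Fix a game from Lemma 3, a positive integer $k$, and one question $y_1$ of the second player. Introduce one design matrix $A_{xa}$ for each pair $(x,a)$ and one $B_{yb}$ for each pair $(y,b)$. These are now arbitrary real matrices. Write $B_y=\sum_bB_{yb}$ and $S=B_{y_1}$.

The *residuals* are the linear expressions
$$
B_y-S,\qquad B_{yb}-\sum_{a:\pi_{xy}(a)=b}A_{xa},
$$
over all $y$, all $b$, and all possible pairs $(x,y)$. Let $p$ be their number, and put $\Lambda=10^4p\nu k$. Define
$$
\mathcal E=\|S\|_F^2+\mathbb E_x\sum_a\|A_{xa}\|_F^2+\Lambda\sum_{\text{residuals }R}\|R\|_F^2. \tag{9}
$$
This is the energy associated with a rational positive definite matrix $K_0$. Let $v_i$ be vectors with Gram matrix $K_0$.

Let $\beta$ be the indicator vector of the indices $(y_1,b)$. Set $w=K_0^{-1}\beta$ and $\bar g=\sum_iw_iv_i$. Then $\langle v_i,\bar g\rangle=\beta_i$, so
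$$
\langle m,\bar g\rangle=\operatorname{tr}S .
$$
For scalar designs, (9) gives $\langle m,\bar g\rangle^2\le\|m\|^2$. Hence $0<\|\bar g\|\le1$.

To make $\bar g$ an ordinary mean, choose an integer $H>\max_i|w_i|$. Replace each $v_i$ by the two examples $N(w_i+H)v_i$ and $-NHv_i$, where $N$ is twice the number of vectors $v_i$. Their mean is $\bar g$, and their Gram matrix $K$ is rational and computable.

Matrices on the two copies can be merged without increasing the cost or changing any $T_{ab}$. Conversely, a matrix for $v_i$ can be rescaled and placed on one copy. Therefore
$$
c(K)=\sup\frac{(\operatorname{tr}S)^2}{\operatorname{cost}\cdot\mathcal E}. \tag{10}
$$

If the machine halts, the projections in Lemma 3 make all residuals vanish. They give
$$
S=I_\ell,\qquad \mathcal E=2\ell,\qquad \operatorname{cost}=2\nu\ell,
\qquad\text{so}\qquad c(K)\ge\frac1{4\nu}. \tag{11}
$$

### C.3 Turning a design into an entangled strategy

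**Lemma 4.** *If $c(K)>1/(\nu k)$, then $\omega^*\ge2^{-14}k^{-3}$.*

*Proof.* Take a design whose ratio in (10) exceeds $1/(\nu k)$, and write its cost as $\nu r$. Rescale it so that $\operatorname{tr}S=r$. Then $\mathcal E\le kr$.

*The residuals are negligible.* Each residual has rank at most $\nu r$. By Cauchy–Schwarz, the sum of their nuclear norms is at most
$$
\sqrt{p\,\nu r\cdot kr/\Lambda}=r/100. \tag{12}
$$

*The shared state.* Some question $y_0$ has $\operatorname{rank}B_{y_0}\le r$. Let $P$ project onto the column space of $B_{y_0}$. Since $(I-P)S=(I-P)(S-B_{y_0})$, equation (12) gives
$$
\operatorname{tr}(PS)\ge0.99r .
$$
In particular, $P\ne0$. The players share $\psi=\operatorname{vec}(P)/\sqrt{\operatorname{rank}P}$.

*The measurements.* Let $\Pi_{xa}$ project onto the column space of $A_{xa}$, and let $\Pi_{yb}$ project onto the row space of $B_{yb}$. Put $h=64k$. Let $R_x$ be the spectral projection of $\sum_a\Pi_{xa}$ onto $[0,h]$, and define $R_y$ in the same way. The operators
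$$
E_{xa}=R_x\Pi_{xa}R_x/h,\qquad F_{yb}=R_y\Pi_{yb}R_y/h
$$
are positive semidefinite and sum to at most $I$ for each question. Assign each remainder to an arbitrary answer. With $Y_{xy}=R_yPR_x$, the acceptance probability is at least
$$
\frac{\Sigma}{h^2r},\qquad\text{where}\quad
\Sigma=\mathbb E_{x,y}\sum_a\|\Pi_{y,\pi_{xy}(a)}Y_{xy}\Pi_{xa}\|_F^2. \tag{13}
$$

*Truncation loses little.* The questions are uniform, so $\mathbb E_x\operatorname{tr}\sum_a\Pi_{xa}\le r$. Hence $\mathbb E_x\operatorname{rank}(I-R_x)\le r/h$, and likewise for $y$. It follows that
$$
\mathbb E\|Y_{xy}-P\|_F\le\mathbb E\|I-R_x\|_F+\mathbb E\|I-R_y\|_F\le2\sqrt{r/h}.
$$
Since $\|S\|_F\le\sqrt{kr}$, we obtain $\mathbb E\operatorname{tr}(Y_{xy}S)\ge0.99r-0.25r=0.74r$.

*The strategy succeeds.* Because $B_{yb}\Pi_{yb}=B_{yb}$,
$$
\operatorname{tr}(Y_{xy}B_y)=\sum_b\operatorname{tr}(\Pi_{yb}Y_{xy}B_{yb}).
$$
Replace $S$ by $B_y$, apply this identity, and then replace each $B_{yb}$ by the corresponding sum of the $A_{xa}$. By (12) and $\|Y_{xy}\|\le1$, each of the two replacements costs at most $r/100$. Using $A_{xa}=\Pi_{xa}A_{xa}$,
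$$
\frac r2\le\mathbb E\sum_a\operatorname{tr}\big(\Pi_{y,\pi_{xy}(a)}Y_{xy}\Pi_{xa}A_{xa}\big)
\le\sqrt\Sigma\,\Big(\mathbb E_x\sum_a\|A_{xa}\|_F^2\Big)^{1/2}
\le\sqrt{\Sigma\,kr}.
$$
Thus $\Sigma\ge r/(4k)$. By (13), the acceptance probability is at least $1/(4kh^2)=2^{-14}k^{-3}$. ∎

### C.4 Proof of Theorem 4

Given a machine, search for integers $j,k$ with
$$
\gamma^j<2^{-14}k^{-3},\qquad k>20\,\alpha(N)^2,
$$
where $N$ is the number of examples produced from the $j$-th game. This number does not depend on $k$ and is at most exponential in $j$. Hence $\alpha(N)=e^{o(j)}$, and the search terminates.

Construct $K$. If the machine halts, (11) gives $c(K)\ge1/(4\nu)$. If it does not, Lemmas 3 and 4 give $c(K)\le1/(\nu k)$. An approximation within $\alpha(N)$ distinguishes these cases and so decides the halting problem. Since $\|\bar g\|^2$ is a computable rational, the same applies to $V(K)$.

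For $\rho(K)$, suppose first that the machine halts. Lemma 1 and (11) give $\ell^2\le2\ell^2\|\bar g\|^2$, so $\|\bar g\|^2\in[1/2,1]$. Take the direct sum of $\lfloor d/\ell\rfloor$ copies of the design in (11), scaled by $1/2$. It has size at most $d$, cost at most $2\nu d$, and score $(1/2+o(1))d$ throughout $\mathcal I_d(K)$.

By Lemma 1, the estimate $\hat g_M/(2d+1)$ has gain at least $1/4-o(1)$. This eventually exceeds $\|\bar g\|^2/5$, so $\rho(K)\le2\nu$.

If the machine does not halt, there are two cases. If $\|\bar g\|^2<1/2$, this can be checked directly and already rules out halting. Otherwise, Theorem 1(a) gives
$$
\rho(K)\ge\frac{\|\bar g\|^2}{5c(K)}\ge\frac{\nu k}{10}.
$$
Since $k/20>\alpha(N)^2$, approximating $\rho(K)$ would also decide the halting problem. ∎

## Appendix D. Parameter and comparator qualifications

**Size of the regime.** Learning $K$ costs $O(N^3/\delta^2)$ queries per round. The leading constant in Theorem 2 is approached when $N^3/\delta^3\lesssim q\ll d$. Algorithm 1 shows what is attainable, and we do not propose it as a practical optimizer.

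**Scope of optimality.** Theorem 1 concerns gradient estimation and isotropic quadratics, with unknown orientation. Known sparsity or architectural structure can permit better rates. Theorem 2 is an upper bound along the algorithm's own trajectory, and Table 1 does not rank the trajectories of different methods on general objectives.

**Exact queries.** Theorems 1, 3 and 4 apply to exact function values of the stated quadratics. Theorem 2 uses exact directional derivatives. We do not analyze finite-difference or rounding error for general losses.
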